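# How far can reweighting shorten the principal component basis in functional linear prediction?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delaigle, Hall and Apanasovich proposed predicting in the functional linear model from the principal components of a weighted sample. We find, up to logarithmic factors, the smallest worst-case error that this method can achieve with $r$ components. The weights may depend in any way on the observed curves and on the target curve, but not on the responses. We assume Gaussian curves, polynomial decay of the eigenvalues and of the tail of the target, and a slope in a Sobolev ellipsoid. Weights with bounded ratios, and kernel weights that decrease with $L^2$ distance from the target, reduce the bias by at most a logarithmic factor. Certain explicit weights that avoid the target reduce it by a power of $r$, and we determine how much sample size any such reduction must cost. For Brownian motion, a typical target, a slope in the unit ball and $r\le n^{1/2}$, the best mean squared error is $\max\{r^{-2},(nr)^{-1/3}\}$, compared with $r^{-1}$ for the ordinary basis.

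**Keywords**: Effective sample size; functional linear regression; local principal components; lower bound; rate of convergence; truncation bias; weighted covariance operator.

## 1 Introduction

In the functional linear model a scalar $Y$ is related to a random curve $X$, defined on a compact interval $\mathcal I$, by

$$Y=\alpha+\int_{\mathcal I}\beta X+\epsilon. \tag{1}$$

Prediction means estimating $\mu(x)=\alpha+\int_{\mathcal I}\beta x$ at a given curve $x$. This is usually done by regressing $Y$ on the first $r$ principal component scores. The part of $x$ that these components miss produces a bias.

Delaigle, Hall and Apanasovich (2009), referred to below as DHA, introduced weights both into the least-squares criterion and into the covariance operator that defines the basis. Their Theorem 3.1 keeps the basis fixed. It shows that weighting then multiplies the variance by a constant and leaves the bias unchanged. They also raised the possibility of tailoring the basis to $x$ by favouring curves near $x$, and set it aside because of the loss of sample size. Two questions remain. By how much can a reweighted basis reduce the bias? And how much of the sample must be given up in return?

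We answer both questions, up to logarithmic factors, for Gaussian curves under the polynomial decay conditions of section 3. There are three results. First, we construct weights for which $r$ components do the work of $m$ ordinary ones, where $m$ can be a higher power of $r$. Secondly, we prove a lower bound that holds for all weights simultaneously. It limits $m$, shows that the effective sample size must fall by a factor $(m/r)^\gamma$ for an explicit $\gamma$, and rules out any polynomial gain from monotone kernel weights in $L^2$ distance. Thirdly, the two bounds match. They therefore give the optimal error of the method, over weights that do not use the responses, for every $r$ up to the usual optimal cut-off.

Optimal rates for unrestricted prediction at a given curve were found by Cai and Hall (2006) and Johannes and Schenk (2013). Optimality of ordinary principal component regression is studied by Hall and Horowitz (2007) and Yan and Yao (2026), and Ayme and Loureiro (2025) bound the risk of general linear rules. None of these results limits what a reweighted basis of given size can do. The closest work is that of Mas (2008), on covariance operators localised by a kernel, and of Berlinet *et al.* (2011), on the associated local linear estimator. In finite dimensions, weights have been used to reveal mixture structure (Brubaker and Vempala, 2008) and to recover components under heteroscedastic noise (Hong *et al.*, 2023). We know of no earlier determination of the best weighted basis for prediction.

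## 2 Methodology

### 2.1 The weighted principal component predictor

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of $(X,Y)$, with $E(\epsilon\mid X)=0$ and $\mathrm{var}(\epsilon\mid X)=\sigma(X)^2$. Write $\langle f,g\rangle=\int_{\mathcal I}fg$, with norm $\|\cdot\|$. The covariance operator $K$ of $X$ has eigenvalues $\theta_1\ge\theta_2\ge\ldots$ and a complete orthonormal system of eigenfunctions $\psi_j$. Translating all curves by $E(X)$ does not alter the problem, so we take $E(X)=0$. For a function $f$ put $f_j=\langle f,\psi_j\rangle$, and let $f_{\le k}$, $f_{(k,m]}$ and $f_{>m}$ be the corresponding parts of $\sum_jf_j\psi_j$. The symbol $X_i$ always denotes the $i$th curve.

Given weights $w_i\ge0$ with sum 1, put $\bar X_w=\sum_iw_iX_i$ and

$$K_w=\sum_iw_i\,(X_i-\bar X_w)\otimes(X_i-\bar X_w)=\sum_j\omega_j\,\phi_j\otimes\phi_j,\qquad \omega_1\ge\omega_2\ge\ldots$$

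Ties may be broken in any way, and components with $\omega_j=0$ are discarded. The predictor at equation (16) of DHA regresses $Y$, by weighted least squares, on a constant and the scores along $\phi_1,\ldots,\phi_r$. These scores are uncorrelated under the weights, so the predictor is

$$\check\mu_w(x)=\sum_i\ell_iY_i,\qquad \ell_i=w_iF(X_i),\qquad F(\xi)=1+\langle \xi-\bar X_w,u\rangle, \tag{2}$$

where $u=\sum_{j\le r}\omega_j^{-1}\langle x-\bar X_w,\phi_j\rangle\phi_j$. Direct calculation gives $\sum_i\ell_i=1$ and

$$M\equiv\sum_iw_iF(X_i)^2=F(x)=1+\sum_{j\le r}\omega_j^{-1}\langle x-\bar X_w,\phi_j\rangle^2. \tag{3}$$

### 2.2 Bias, variance and effective sample size

Let $\Pi$ be the projection onto the span of $\phi_1,\ldots,\phi_r$, and put

$$e=x-\sum_i\ell_iX_i=(I-\Pi)(x-\bar X_w).$$

Fix $s\ge0$, and let $\beta$ range over the ellipsoid $\sum_jj^{2s}\beta_j^2\le1$. For $s=0$ this is the unit ball of $L^2$. Define

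$$B(w,r)=\sum_jj^{-2s}e_j^2,\qquad V(w,r)=\sum_i\ell_i^2,\qquad n_w=\Big(\sum_iw_i^2\Big)^{-1}.$$

The last quantity is the usual effective sample size. If $w$ is a function of $x$ and $X_1,\ldots,X_n$, then

$$\mathrm{MSE}(w,r)\equiv\sup_{\alpha,\beta}E\big[\{\check\mu_w(x)-\mu(x)\}^2\mid X_1,\ldots,X_n\big]=B(w,r)+\sum_i\sigma(X_i)^2\ell_i^2. \tag{4}$$

This covers weights given by a known variance model, as in the theorem of DHA, and kernel or nearest-neighbour weights. Some restriction on use of the responses is needed. Otherwise one could imitate any other predictor by putting all the weight on the observation whose response is closest to it.

### 2.3 Weights that create a prescribed eigenfunction

Let $f$ be a finite linear combination of the $\psi_j$ with $\|f\|=1$. Put $A_+=\langle f,Kf\rangle$ and $A_-=\langle f,K^{-1}f\rangle$, and take $0<\lambda<1/A_-$. Since $A_+A_-\ge1$, we have $\lambda<A_+$. Define

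$$W(\xi)=\exp\Big\{-\frac{\langle\xi,\zeta\rangle^2}{2\tau^2}\Big\},\qquad \zeta=f-\lambda K^{-1}f,\qquad \tau^2=\lambda(1-\lambda A_-). \tag{5}$$

Reweighting the law of $X$ by $W$ is the same as conditioning on $\langle X,\zeta\rangle+\tau Z=0$, where $Z$ is an independent standard normal variable. Now $\langle\zeta,K\zeta\rangle+\tau^2=A_+-\lambda$ and $K\zeta=Kf-\lambda f$. The reweighted law is therefore centred Gaussian, with covariance $S$ and normalising constant $h=E\{W(X)\}$ given by

$$S=K-\frac{(Kf-\lambda f)\otimes(Kf-\lambda f)}{A_+-\lambda},\qquad h^2=\frac{\lambda(1-\lambda A_-)}{A_+-\lambda}. \tag{6}$$

It follows that $Sf=\lambda f$. The formula for $S$ is the symmetric rank-one update of quasi-Newton optimisation (Nocedal and Wright, 2006). We shall take $f$ proportional to $x_{(k,m]}$, so that a single weighted component carries $m-k$ ordinary components of the target.

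## 3 Theoretical properties

Write $\asymp$ when the ratio of two sequences is bounded away from zero and infinity. We assume that

$$X\text{ is Gaussian, and }\theta_j\asymp j^{-a}\text{ for some }a>1, \tag{7}$$

$$\|x_{>m}\|^2\asymp m^{-\kappa}\text{ for some }\kappa\in(0,a), \tag{8}$$

$$\sigma(\cdot)\text{ is bounded away from zero and infinity}. \tag{9}$$

By the strong law of large numbers, almost every realisation of $X$ satisfies (8) with $\kappa=a-1$. Summing over dyadic blocks gives, for large $m$,

$$\sum_{j>m}j^{-2s}x_j^2\asymp m^{-(\kappa+2s)},\qquad \sum_{j\le m}\theta_j^{-1}x_j^2\asymp m^{a-\kappa}. \tag{10}$$

Thus, with $m$ ordinary components, the formula of DHA has worst-case squared bias of order $m^{-(\kappa+2s)}$ and variance of order $m^{a-\kappa}/n$. These balance at $m=n^{1/(a+2s)}$.

Put $L=\log n$ and

$$\gamma=\frac{a(a-\kappa)}{2\kappa},\qquad m_r=\min\Big\{r^{a/(a-\kappa)},\ (n\,r^\gamma)^{1/(a+2s+\gamma)}\Big\}.$$

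Below, $r=r(n)$ and $m=m(n)$ are deterministic sequences of positive integers. Constants depend only on $K$, $x$, $s$ and the bounds in (9).

**Theorem 3.1.** *Assume (7)–(9). There is a constant $C$ such that, if $r\le n^{1/(a+2s)}$, then with probability tending to 1,*

$$L^{-C}\,m_r^{-(\kappa+2s)}\le\inf_w\mathrm{MSE}(w,r)\le L^{C}\,m_r^{-(\kappa+2s)}.$$

This is deduced from the next two theorems, which describe the trade-off in more detail.

**Theorem 3.2.** *Assume (7) and (8). There are constants $C_0$ and $C$ such that, if $m\ge L^{C_0}r$, the following holds with probability tending to 1. Every weight vector with $B(w,r)\le m^{-(\kappa+2s)}$ satisfies*

$$m\le L^Cr^{a/(a-\kappa)},\qquad n_w\le L^Cn\Big(\frac rm\Big)^{\gamma},\qquad V(w,r)\ge L^{-C}\,\frac{m^{a-\kappa}}n\Big(\frac mr\Big)^{\gamma}. \tag{11}$$

*Moreover, for no such vector is $w_i$ a nonincreasing function of $\|X_i-x\|$.*

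**Theorem 3.3.** *Assume (7) and (8), and let*

$$L^2r\le m\le\min\{(r^a/L^2)^{1/(a-\kappa)},\ L^3m_r\}. \tag{12}$$

*Take $w_i\propto W(X_i)$, with $W$ as at (5) and*

$$k=\big\lfloor(r^am^{\kappa-a}/L^2)^{1/\kappa}\big\rfloor,\qquad f=x_{(k,m]}/\|x_{(k,m]}\|,\qquad\lambda=Lr^{-a}.$$

*Then, for a constant $C$ and with probability tending to 1,*

$$B(w,r)\le L^Cm^{-(\kappa+2s)},\qquad n_w\ge L^{-C}n\Big(\frac rm\Big)^{\gamma},\qquad V(w,r)\le L^{C}\,\frac{m^{a-\kappa}}n\Big(\frac mr\Big)^{\gamma}.$$

We note five consequences.

(i) Once the basis is recomputed, weighting can change the order of the bias. For a typical target, $r$ weighted components can replace about $r^a$ ordinary ones if $n$ is large enough. They cannot replace more, apart from logarithmic factors, even when the responses are noise-free.

(ii) The weights that one would naturally try achieve almost none of this gain. Apply Theorem 3.2 with $m/r$ a large power of $L$. It shows that $B(w,r)\ge L^{-C}r^{-(\kappa+2s)}$ whenever $n_w$ is at least a fixed fraction of $n$, and so for weights with bounded ratios. The same bound holds for every nonincreasing kernel applied to $\|X_i-x\|$, at every bandwidth.

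(iii) The weights of Theorem 3.3 are not local. The function $W$ attains its maximum, 1, at the mean curve, whereas

$$W(x)=\exp\{-\|x_{(k,m]}\|^2(1-\lambda A_-)/(2\lambda)\}\le\exp(-m^{a-\kappa})$$

for large $n$. The proof of Theorem 3.2 shows that this is unavoidable: successful weights concentrate on a thin slab that does not contain $x$.

(iv) The concern of DHA about sample size is justified for all weights, and $\gamma$ is the exact exponent of the loss. In particular, the usual optimal rate $n^{-(\kappa+2s)/(a+2s)}$ cannot be reached with polynomially fewer than $n^{1/(a+2s)}$ weighted components. Reweighting improves the rate for a basis of given size, but does not improve on the unrestricted optimum.

(v) The explicit weights use the true mean and covariance of $X$. When $s=0$, however, $B+V$ is computable from $x$ and the observed curves. Any weights that minimise it to within a constant factor attain the rate in Theorem 3.1, without knowledge of $K$, $a$ or $\kappa$. We do not claim that this minimisation can be done efficiently.

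## 4 Illustrations

Let $X$ be Brownian motion, let $x$ be a typical path, and take $s=0$. Then $a=2$, $\kappa=\gamma=1$, and the optimal error is $\max\{r^{-2},(nr)^{-1/3}\}$. The table gives orders of magnitude, with logarithmic factors omitted.

| $r$ | lower bound on error, equal or kernel weights | error, optimal weights | $n_w$, optimal weights |
|---|---|---|---|
| $n^{1/10}$ | $n^{-1/10}$ | $n^{-1/5}$ | $n^{9/10}$ |
| $n^{1/5}$ | $n^{-1/5}$ | $n^{-2/5}$ | $n^{4/5}$ |
| $n^{1/3}$ | $n^{-1/3}$ | $n^{-4/9}$ | $n^{8/9}$ |
| $n^{1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n$ |

The effect is stronger for smoother curves. If $a=4$, $\kappa=3$ and $s=0$, then $n^{1/18}$ weighted components give error $n^{-2/3}$. The same number of ordinary components gives $n^{-1/6}$, and the optimal rate $n^{-3/4}$ requires $n^{1/4}$ components. These comparisons are asymptotic, and the omitted factors may be substantial in samples of practical size.

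## 5 Proofs of Theorems

Throughout, $n$ is sufficiently large, and $c$ and $C$ are positive constants that may change from line to line. We write $D=m^{(a-\kappa)/2}$, and $P_X$ for the law of $X$.

### 5.1 Properties of the design

The following three statements hold together with probability tending to 1.

First, $\max_i\|X_i\|\le L$, because $\|X\|$ has Gaussian tails.

Secondly, let $Z_i^{(p)}\in\mathbb R^p$ have entries $\theta_j^{-1/2}\langle X_i,\psi_j\rangle$ for $p<j\le2p$. For all $p\ge1$, all index sets $I$ and all unit vectors $(t_i)_{i\in I}$,

$$\tfrac12\sqrt p-4\sqrt{|I|L}\le\Big\|\sum_{i\in I}t_iZ_i^{(p)}\Big\|\le\tfrac32\sqrt p+4\sqrt{|I|L}. \tag{13}$$

Indeed, for given $p$ and $I$, the middle term lies within $\sqrt{|I|}+v$ of $\sqrt p$, for all unit vectors, with probability at least $1-2\exp(-v^2/2)$ (Davidson and Szarek, 2001). Take $v=\frac12\sqrt p+3\sqrt{|I|L}$. Then sum the failure probabilities over $p$, and over the at most $n^N$ sets of each size $N$.

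Thirdly, call a set a *slab* if it has the form $\{|g|\le\eta\}$, where $g$ is an affine function of the first $r$ ordinary scores. For every intersection $\mathcal A$ of a slab with a closed ball centred at $x$, either of which may be the whole space,

$$\#\{i:X_i\in\mathcal A\}\le2nP_X(\mathcal A)+CrL,\qquad nP_X(\mathcal A)\le2\,\#\{i:X_i\in\mathcal A\}+CrL. \tag{14}$$

To see this, note that these sets pick out at most $\Delta=(2n+1)^{2r+3}$ subsets of any $2n$ points. Let $P_n$ be the empirical measure. The Vapnik–Chervonenkis relative deviation inequalities state that each of $\sup(P_n-P_X)/P_n^{1/2}$ and $\sup(P_X-P_n)/P_X^{1/2}$ exceeds $v$ with probability at most $4\Delta\exp(-nv^2/4)$; see Boucheron *et al.* (2005, Theorem 5.1). Take $nv^2=CrL$.

**Lemma 5.1.** *Suppose that (13) holds.*

*(a) If $|I|\ge r$, then $\sum_{i\in I}\langle X_i,q_{>r}\rangle^2\le Cr^{-a}L\,|I|\,\|q\|^2$ for every $q$.*

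*(b) If $|I|\ge300r$ and $w_i\ge w_0$ for all $i\in I$, then $\omega_r\ge c\,w_0|I|\,(rL)^{-a}$.*

*Proof.* (a) Apply (13) with $p=2^jr$ for $j\ge0$. For a unit vector $(t_i)$, and since $a>1$,

$$\Big\|\sum_{i\in I}t_i(X_i)_{>r}\Big\|^2\le C\sum_{j\ge0}(2^jr)^{-a}(2^jr+|I|L)\le Cr^{-a}L|I|.$$

The claim follows on taking adjoints.

(b) Let $N=|I|$, $p=\lceil2048\,rL\rceil$ and $\Gamma=\sum_{i\in I}Z_i^{(p)}Z_i^{(p)\mathrm T}$. By (13) for singletons, $\mathrm{tr}\,\Gamma\ge Np/16$. By (13) for $I$, the $r$ largest eigenvalues of $\Gamma$ have sum at most $r(4.5p+32NL)\le Np/32$. Hence its $(r+1)$st eigenvalue is at least $N/32$. The $(r+1)$st eigenvalue of $\sum_{i\in I}X_i\otimes X_i$ is therefore at least $\theta_{2p}N/32$.

If $\bar X_I$ is the unweighted mean over $I$, then in the operator order

$$K_w\ge w_0\Big(\sum_{i\in I}X_i\otimes X_i-N\bar X_I\otimes\bar X_I\Big).$$

Rank-one interlacing gives $\omega_r\ge w_0\theta_{2p}N/32$. ∎

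### 5.2 Proof of Theorem 3.2

We take $C_0\ge6$. None of the constants $C$ below depends on $C_0$, so $C_0$ can be enlarged at the end.

By (8), there is a fixed integer $j_0$ such that $\|x_{(p,2^{j_0}p]}\|^2\ge cp^{-\kappa}$ for all $p$. Hence there is a deterministic $p$, with $\lfloor m/L\rfloor\le p\le Cm/L$, for which $\|x_{(p,2p]}\|^2\ge cp^{-\kappa}$. Put $z=(\theta_j^{-1/2}x_j)_{p<j\le2p}$ and $Z_i=Z_i^{(p)}$. Then $\|z\|^2\ge cp^{a-\kappa}$, and so $\|z\|\ge L^{-C}D$.

With probability tending to 1, $\max_i|Z_i^{\mathrm T}z|\le2\sqrt L\,\|z\|$. We work on the intersection of this event with that of section 5.1. The rest of the argument is deterministic.

Let $w$ satisfy $B(w,r)\le m^{-(\kappa+2s)}$. Then $\|e_{(p,2p]}\|^2\le(2p)^{2s}m^{-(\kappa+2s)}=o(p^{-\kappa})$, whence

$$\Big\|z-\sum_i\ell_iZ_i\Big\|\le\tfrac12\|z\|. \tag{15}$$

*Step 1: many of the $\ell_i$ are large.* Let $\ell^*_1\ge\ell_2^*\ge\ldots$ be the ordered values of $|\ell_i|$, extended by zeros. Put

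$$N_0=\lceil rL^2\rceil,\qquad H=\max_{N\ge N_0}N\ell_N^*.$$

We show that

$$H\ge L^{-C}D. \tag{16}$$

We group the coefficients by rank, a device familiar from compressed sensing (Candès *et al.*, 2006). Let $I_0$ index the $N_0$ largest. For $j\ge1$, let $I_j$ index those with ranks in $(N_j,2N_j]$, where $N_j=2^{j-1}N_0$. At most $2L$ of the latter groups are nonempty. On each of them $\sum|\ell_i|\le H$ and $\sum\ell_i^2\le H^2/N_j$.

Since $p\ge N_0L^2$, the upper bound in (13) gives $\|\sum_{i\in I_j}\ell_iZ_i\|\le CH(p/N_0)^{1/2}$ for $j\ge1$. The lower bound in (13), together with (15), then gives

$$\tfrac14\sqrt p\,\Big(\sum_{i\in I_0}\ell_i^2\Big)^{1/2}\le\Big\|\sum_{i\in I_0}\ell_iZ_i\Big\|\le\tfrac32\|z\|+CLH(p/N_0)^{1/2}.$$

Applying the Cauchy–Schwarz inequality on $I_0$, and adding the other groups, we obtain

$$\sum_i|\ell_i|\le6\|z\|/L+CLH.$$

On the other hand, (15) implies that

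$$\tfrac12\|z\|^2\le\sum_i\ell_iZ_i^{\mathrm T}z\le2\sqrt L\,\|z\|\sum_i|\ell_i|.$$

Therefore $H\ge cL^{-3/2}\|z\|$, which proves (16).

*Step 2: the weights concentrate near a hyperplane.* Let $N\ge N_0$ attain the maximum that defines $H$. Then $N$ of the coefficients satisfy $|\ell_i|\ge H/N$, so $V(w,r)\ge H^2/N$. Let $d>0$ be a median of $|F(X_i)|$ over these $N$ indices.

At least half of them have $|F(X_i)|\ge d$. Hence, by (2) and (3),

$$M=\sum_i|\ell_i|\,|F(X_i)|\ge\tfrac12Hd. \tag{17}$$

At least half have $|F(X_i)|\le d$. Hence the level set

$$I'=\{i:w_i\ge H/(Nd)\}$$

has at least $N/2$ elements. Lemma 5.1(b) and (17) yield

$$\omega_r\ge c(rL)^{-a}H/d\ge c(rL)^{-a}H^2/M.$$

Define the affine function $G=F/M$, whose slope is $q=u/M$. By (3) we have $\|u\|^2\le M/\omega_r$. Using (3) again, and (16),

$$G(x)=1,\qquad\sum_iw_iG(X_i)^2=\frac1M,\qquad\|q\|^2\le\frac1{M\omega_r}\le\frac{L^Cr^a}{D^2}. \tag{18}$$

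Let $J=\{i:|G(X_i)|\le3/H\}$. From (17) and (18),

$$\sum_{i\in I'}G(X_i)^2\le\frac{Nd}{HM}\le\frac{4|I'|}{H^2},$$

so $|J\cap I'|\ge|I'|/2\ge N/4$. Also, the Cauchy–Schwarz inequality gives $M\ge(\sum_i|\ell_i|)^2\ge H^2$. By (18) and Markov's inequality, $\sum_{i\in J}w_i\ge8/9$. Consequently

$$|J|\ge N_0/4,\qquad n_w\le2|J|,\qquad V(w,r)\ge H^2/(4|J|). \tag{19}$$

If $C_0$ is large, then $H\ge6$ by (16). For any $i\in J$ we then have

$$\tfrac12\le G(x)-G(X_i)\le\|q\|(\|x\|+L).$$

With (18), this gives $D^2\le L^Cr^a$, which is the first inequality in (11).

*Step 3: few curves lie near that hyperplane.* Put

$$g(\xi)=G(0)+\langle\xi,q_{\le r}\rangle,\qquad\nu^2=\sum_{j\le r}\theta_jq_j^2,$$

so that $g$ is normal with variance $\nu^2$ under $P_X$. Let $\mathcal S=\{|g|\le\eta\}$, where $\eta=L^C/D$. By (16), (18), Lemma 5.1(a) and Markov's inequality, the constant in $\eta$ can be chosen so that

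$$\#\{i\in J':X_i\in\mathcal S\}\ge\tfrac12|J'|\quad\text{whenever }J'\subseteq J\text{ and }|J'|\ge r. \tag{20}$$

Take $J'=J$. Since $|J|\ge rL^2/4$, (14) gives

$$|J|\le8nP_X(\mathcal S). \tag{21}$$

In particular $P_X(\mathcal S)\ge1/n$, which forces $|G(0)|\le\eta+2\nu\sqrt L$. For large $C_0$ we have $\eta\le\frac14$.

Let $k_0$ be the least positive integer with $\|q\|\,\|x_{>k_0}\|\le\frac14$. By (8), (18) and the bound $D^2\le L^Cr^a$,

$$k_0\le L^C(r^a/D^2)^{1/\kappa}=L^Cr\,(r/m)^{(a-\kappa)/\kappa}.$$

This is at most $r$ when $C_0$ is large. The Cauchy–Schwarz inequality and (10) now give

$$1=G(x)\le|G(0)|+|\langle q,x_{\le k_0}\rangle|+\tfrac14\le\tfrac12+2\nu\sqrt L+C\nu\,k_0^{(a-\kappa)/2}.$$

Hence $\nu\ge L^{-C}k_0^{-(a-\kappa)/2}$. Bounding the normal density by its maximum, we find that

$$P_X(\mathcal S)\le\eta/\nu\le L^C(k_0/m)^{(a-\kappa)/2}\le L^C(r/m)^\gamma. \tag{22}$$

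The remaining two inequalities in (11) follow from (16), (19), (21) and (22).

*Step 4: kernel weights.* Suppose that $w_i$ is a nonincreasing function of $\|X_i-x\|$. Then $I'=\{i:X_i\in\mathcal N\}$ for a closed ball $\mathcal N$ with centre $x$ and some radius $\rho$. By (20) with $J'=J\cap I'$, at least $|I'|/4$ curves lie in $\mathcal S\cap\mathcal N$. By (14),

$$nP_X(\mathcal S\cap\mathcal N)\ge|I'|/16,\qquad nP_X(\mathcal N)\le3|I'|.$$

So $P_X(\mathcal N)\ge1/n$ and $P_X(\mathcal S\mid\mathcal N)\ge1/48$.

A Gaussian measure conditioned on a convex set is log-concave, and so are its affine images (Borell, 1974). A real random variable $T$ with a log-concave law satisfies $P(|T|>t\eta)\le P(|T|>\eta)^{(t+1)/2}$ for $t\ge1$ (Lovász and Simonovits, 1993). Therefore

$$P_X(\mathcal N\cap\{|g|>t\eta\})\le(47/48)^{t/2},\qquad t\ge1. \tag{23}$$

We next bound such a probability from below. With $j_1=\lceil L\rceil$, independence of the first $j_1$ scores gives $1/n\le P_X(\mathcal N)\le(\rho\,\theta_{j_1}^{-1/2})^{j_1}$. Hence $\rho\ge cL^{-a/2}\ge2\rho_0$, where $\rho_0=L^{-a}$.

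Moreover, $P(\|X-x\|\le\rho_0)\ge\exp(-L^C)$. To check this, choose $j_2\le L^C$ such that $\|x_{>j_2}\|\le\rho_0/4$ and $P(\|X_{>j_2}\|\le\rho_0/4)\ge\frac12$. Independently of that event and of one another, each of the first $j_2$ scores lies within $\rho_0/(2\sqrt{j_2})$ of $x_j$ with probability at least $\exp(-L^C)$.

Now let $c_1=\min(1,\theta_1^{-1/2})$ and $v=c_1\rho_0\nu^{-1}Kq_{\le r}$. Then $\|v\|\le\rho_0$ and $\langle v,K^{-1}v\rangle\le1$, and translation by $v$ increases $g$ by $c_1\rho_0\nu$. Put

$$\mathcal A=\mathcal N\cap\{|g|>c_1\rho_0\nu/3\}.$$

If $\|\xi-x\|\le\rho_0$, then $\xi$ or $\xi+v$ belongs to $\mathcal A$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give $P(X+v\in\mathcal A)\le2P_X(\mathcal A)^{1/2}$. It follows that $P_X(\mathcal A)\ge\exp(-L^C)$.

Comparison with (23) shows that $\nu/\eta\le L^C$. By (22), this means $(m/r)^\gamma\le L^C$, which is false when $C_0$ is large enough. ∎

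### 5.3 Proof of Theorem 3.3

*Step 1: the reweighted population.* By (12), $1\le k\le r\le m/L^2$. Hence $\|x_{(k,m]}\|^2\asymp k^{-\kappa}$, and (10) gives

$$\lambda A_-\le CLr^{-a}k^\kappa D^2\le C/L.$$

So (5) is well defined. Since $\lambda<A_+\le\theta_k$, (6) yields $h^2\ge\lambda/(2\theta_k)\ge c(k/r)^a$. Put $N=nh$. The definition of $k$ and the bound $m\le L^3m_r$ imply that

$$N\ge L^{-C}n(r/m)^\gamma\ge L^{-C}m^{a+2s}. \tag{24}$$

Also $N/r\to\infty$. When $r\le n^{1/(a+2)}$ this follows from $N\ge cnr^{-a/2}$, and otherwise it follows from (24) because $a>1$.

By (6), $S\le K$ and $Sf=\lambda f$, and $S\psi_j=\theta_j\psi_j$ whenever $j\le k$ or $j>m$. Thus $y=x_{\le m}$ lies in the span of $\psi_1,\ldots,\psi_k,f$, all of which are eigenfunctions of $S$ with eigenvalue at least $\lambda$. On that span define $y^{(j)}=S^{-j}y$. Then

$$M_0\equiv\langle y,y^{(1)}\rangle\le Ck^{a-\kappa}+Ck^{-\kappa}/\lambda\le CLD^2,\qquad\langle y^{(j)},Sy^{(j)}\rangle\le\lambda^{2-2j}M_0\quad(j\ge1). \tag{25}$$

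Similarly, put $t=x_{>m}$ and $t^{(j)}=S^jt$. Then

$$\langle t^{(j)},St^{(j)}\rangle\le\theta_m^{2j+1}\|t\|^2\le C\theta_m^{2j+2}D^2\quad(j\ge0). \tag{26}$$

*Step 2: sampling error.* Let $W_i=W(X_i)$, and let $\Omega$ be the event that $N/2\le\sum_iW_i\le2N$. Since $W_i\le1$, Chebyshev's inequality gives $P(\Omega)\to1$. On $\Omega$ we have $\max_iw_i\le2/N$, and so $n_w\ge N/2$. With (24), this proves the assertion about $n_w$.

Let $E_S$ denote expectation under the centred Gaussian law with covariance $S$, and fix a function $v$. The terms $W_i(X_i\langle X_i,v\rangle-Sv)$ are independent and have mean zero. Their mean squared norm is at most

$$h\,E_S(\|X\|^2\langle X,v\rangle^2)\le3h\,(\mathrm{tr}\,K)\langle v,Sv\rangle.$$

The same argument applied to $W_iX_i$ gives $E(\|\bar X_w\|^21_\Omega)\le C/N$ and $E(\langle\bar X_w,v\rangle^21_\Omega)\le C\langle v,Sv\rangle/N$. Since $K_w=\sum_iw_iX_i\otimes X_i-\bar X_w\otimes\bar X_w$, we conclude that

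$$E\{\|(K_w-S)v\|1_\Omega\}\le C\{\langle v,Sv\rangle/N\}^{1/2},\qquad E\{\langle v,K_wv\rangle1_\Omega\}\le2\langle v,Sv\rangle. \tag{27}$$

*Step 3: position of the cut-off.* By Ky Fan's maximum principle and (27),

$$\tfrac r2\,\omega_{r+1}\le\sum_{j>r/2}\omega_j\le\sum_{j>r/2}\langle\psi_j,K_w\psi_j\rangle=O_p(r^{1-a}).$$

Under the reweighted law, $\langle X,\zeta\rangle$ has variance at most $\tau^2$. Hence, under the original law, $P(|\langle X,\zeta\rangle|\le\tau)\ge0.68h$. With probability tending to 1, therefore, at least $N/2$ indices have $W_i\ge\frac12$, and so $w_i\ge1/(4N)$. Lemma 5.1(b) then gives $\omega_r\ge c(rL)^{-a}$.

Since $\lambda=Lr^{-a}$ and $m\ge L^2r$, with probability tending to 1 we have

$$\omega_{r+1}\le\lambda/2,\qquad\omega_r\ge2\theta_m. \tag{28}$$

*Step 4: bias.* We use a series form of the argument of Davis and Kahan (1970). Write $y^{(j-1)}=(S-K_w)y^{(j)}+K_wy^{(j)}$. When (28) holds,

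$$\|(I-\Pi)y^{(j-1)}\|\le\|(K_w-S)y^{(j)}\|+\tfrac12\lambda\,\|(I-\Pi)y^{(j)}\|.$$

Iterate this inequality. The remainder after $j$ steps is at most $2^{-j}\|y\|$. Hence, by (25) and (27),

$$\|(I-\Pi)y\|\le\sum_{j\ge1}(\lambda/2)^{j-1}\|(K_w-S)y^{(j)}\|=O_p\{(M_0/N)^{1/2}\}.$$

Likewise,

$$2\theta_m\|\Pi t^{(j)}\|\le\|\Pi K_wt^{(j)}\|\le\|(K_w-S)t^{(j)}\|+\|\Pi t^{(j+1)}\|.$$

Here the remainder after $j$ steps is at most $2^{-j}\|t\|$. By (26) and (27),

$$\|\Pi t\|\le\sum_{j\ge0}(2\theta_m)^{-j-1}\|(K_w-S)t^{(j)}\|=O_p(DN^{-1/2}).$$

Now $e=t-\Pi t+(I-\Pi)y-(I-\Pi)\bar X_w$. Using (10) for the first term, and $j^{-2s}\le1$ for the others, we get

$$B(w,r)\le Cm^{-(\kappa+2s)}+O_p(LD^2/N)=O_p(L^Cm^{-(\kappa+2s)}),$$

where the last step uses (24).

*Step 5: variance.* By (2) and (3), $V(w,r)\le M\max_iw_i\le2M/N$ on $\Omega$. Write

$$x-\bar X_w=K_wy^{(1)}+\{(S-K_w)y^{(1)}+t-\bar X_w\}.$$

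Substituting into (3) gives

$$M\le1+2\langle y^{(1)},K_wy^{(1)}\rangle+2\omega_r^{-1}\|(S-K_w)y^{(1)}+t-\bar X_w\|^2.$$

By (25), (27) and (28), the right-hand side is

$$O_p\{LD^2+m^a(LD^2/N+m^{-\kappa})\},$$

and this is $O_p(L^CD^2)$ by (24). Hence $V(w,r)=O_p(L^CD^2/N)$, and the first inequality in (24) gives the required order. Increasing $C$ by 1 turns each $O_p$ bound into an inequality that holds with probability tending to 1. ∎

### 5.4 Proof of Theorem 3.1

By (4) and (9), $\mathrm{MSE}$ lies between constant multiples of $B+V$. The condition $r\le n^{1/(a+2s)}$ implies that $m_r\ge r$.

For the lower bound, apply Theorem 3.2 with $m=\lceil L^{C_1}m_r\rceil$, where $C_1$ exceeds both constants in that theorem. Weights with $B(w,r)>m^{-(\kappa+2s)}$ satisfy the bound. All other weights satisfy (11). If $m_r=r^{a/(a-\kappa)}$, the first inequality in (11) fails, so there are no such weights. Otherwise $m_r^{a+2s+\gamma}=nr^\gamma$, and the third inequality gives

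$$V(w,r)\ge L^{-C}n^{-1}r^{-\gamma}m_r^{a-\kappa+\gamma}=L^{-C}m_r^{-(\kappa+2s)}.$$

For the upper bound, choose $C_2$ so that the interval at (12) contains an integer whenever $r\ge L^{C_2}$. For such $r$, let $m$ be the largest integer in that interval, so that $L^{-C}m_r\le m\le L^3m_r$. Theorem 3.3 and (24) give $B+V\le L^Cm_r^{-(\kappa+2s)}$ with probability tending to 1.

If $r<L^{C_2}$, then $m_r\le L^C$. It then suffices to put all the weight on the first observation, which gives $B+V\le\|x-X_1\|^2+1=O_p(1)$. ∎

## References

Ayme, A. and Loureiro, B. (2025). Breaking the curse of dimensionality for linear rules: optimal predictors over the ellipsoid. arXiv:2509.21174.

Berlinet, A., Elamine, A. and Mas, A. (2011). Local linear regression for functional data. *Ann. Inst. Statist. Math.* **63**, 1047–1075.

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* **12**, 239–252.

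Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9**, 323–375.

Brubaker, S. C. and Vempala, S. (2008). Isotropic PCA and affine-invariant clustering. *Proc. 49th IEEE Symposium on Foundations of Computer Science*, 551–560.

Cai, T. T. and Hall, P. (2006). Prediction in functional linear regression. *Ann. Statist.* **34**, 2159–2179.

Candès, E. J., Romberg, J. and Tao, T. (2006). Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.* **59**, 1207–1223.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* **7**, 1–46.

Delaigle, A., Hall, P. and Apanasovich, T. V. (2009). Weighted least squares methods for prediction in the functional data linear model. arXiv:0902.3319. (Equation and theorem numbers refer to this version.)

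Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Ann. Statist.* **35**, 70–91.

Hong, D., Yang, F., Fessler, J. A. and Balzano, L. (2023). Optimally weighted PCA for high-dimensional heteroscedastic data. *SIAM J. Math. Data Sci.* **5**, 222–250.

Johannes, J. and Schenk, R. (2013). On rate optimal local estimation in functional linear regression. *Electron. J. Stat.* **7**, 191–216.

Lovász, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* **4**, 359–412.

Mas, A. (2008). Local functional principal component analysis. *Complex Anal. Oper. Theory* **2**, 135–167.

Nocedal, J. and Wright, S. J. (2006). *Numerical Optimization*, 2nd edn. Springer.

Yan, S. and Yao, F. (2026). Functional principal component analysis: minimax optimality from sparse to dense designs and beyond. arXiv:2611.24228.
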